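# Monotone Networks and Increasing Curves with Algebraic Integrals

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *complete increasing curve* is a maximal subset $\Gamma$ of the plane in which any two points are comparable coordinatewise. Its *domain* is its projection on the first axis. These curves are the generalized derivatives of the closed proper convex functions on $R$ [1, Lemma 1]. The function belonging to $\Gamma$, unique up to a constant, is the *integral* of $\Gamma$.

By a *network* we mean a finite directed graph with two terminals, $0$ and $1$, and a complete increasing curve $\Gamma_e$ on each branch $e$. A *state* consists of node potentials $v$, with $v(0)=0$, and branch flows $y_e^*$, conserved at the nonterminal nodes, such that

$$(y_e,y_e^*)\in\Gamma_e,\qquad\text{where } y_e=v(p)-v(q)\text{ if } e \text{ runs from } p \text{ to } q. \tag{1.1}$$

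We call $y_e$ the *tension* of $e$. Let $x=v(1)$, and let $x^*$ be the net flow from terminal 1 into the branches. The pairs $(x,x^*)$ arising from states form the *characteristic* of the network. The network is said to *draw* each subset of its characteristic. By conservation, the tensions of one state and the flows of another satisfy

$$\sum_e \bar y_e\,y_e^*=\bar x\,x^*. \tag{1.2}$$

According to Rockafellar [1, Theorem 5 and its Corollary], a nonempty characteristic is a complete increasing curve, and its integral is

$$g(x)=\inf\Big\{\sum_e f_e(y_e)\ \Big|\ v(0)=0,\ v(1)=x\Big\}, \tag{1.3}$$

where $f_e$ is the integral of $\Gamma_e$. Completeness is due to Minty [2] for networks. In [1] the space of tensions may be any subspace, which amounts to admitting ideal transformers.

We ask how much this conclusion can be strengthened when the branch curves are very simple. One addition is immediate from (1.3): if the $f_e$ are semialgebraic, so is $g$. We shall construct networks showing that, for the following branches, nothing more can be added.

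A *polynomial branch of degree $n$* has as its integral a polynomial of degree at most $n+1$, restricted to a closed interval on which it is convex. The flow is thus a polynomial in the tension, with vertical rays at the finite ends of the interval. Degree zero includes constant sources and ideal diodes. For $n=2$ and $n=3$ we speak of *quadratic* and *cubic* branches.

A *power-sum branch* has as its integral the closure of a finite sum $\sum c_jy^{r_j}$, with $r_j$ rational, restricted to an open interval of positive numbers on which it is convex. It is a *power branch* if there is a single term $cy^r$ with $c>0$ and $r>1$.

**THEOREM 1.** (Synthesis Theorem.) *Let $\gamma$ be real analytic, with $\gamma'>0$, near a compact interval $[a,b]$, where $a<b$. The graph of $\gamma$ over $[a,b]$ is drawn by a network of cubic branches if and only if $\int\gamma$ is an algebraic function.*

**THEOREM 2.** (Characterization Theorem.) *A complete increasing curve is the characteristic of a network of cubic and power-sum branches if and only if its integral is semialgebraic. If in addition its domain is compact, cubic and power branches suffice.*

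**THEOREM 3.** (Limitation Theorem.)

(a) *If a network of quadratic branches draws the graph of a $C^3$ function $\gamma$ over an open interval, then $\gamma'''\le0$ there.*

(b) *Let $\alpha>0$. Suppose a network with semialgebraic branch curves draws $x^*=x^\alpha$ for all small $x>0$. Then some branch curve has a point $(\bar y,\bar y^*)$ at which $|y^*-\bar y^*|/|y-\bar y|^\alpha$ has a finite positive one-sided limit.*

For example, cubic branches draw exactly any compact arc of $x^*=x/\sqrt{1+x^2}$, of $x^*=x+x^{101}$, or of $x^*=-1/x^2$ with $x>0$. They draw no arc of the hyperbola $x^*=-1/x$ or of a circle, since these algebraic curves have transcendental integrals.

Theorem 3(a) shows that degree three is the least possible in Theorem 1, because quadratic branches draw no arc of $x^*=x+x^3$. Theorem 3(b) shows that the hypothesis $\gamma'>0$ cannot be dropped, because cubic branches cannot draw $x^*=x^5$ over $[0,1]$. It also shows that no finite list of exponents will do for the power branches of Theorem 2.

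Exact synthesis has long been understood in the piecewise linear case. See Stern [3], and Chua and Curtin [4], who realize reciprocal multiports with the aid of transformers. The recent universality theorems for nonlinear resistive networks [5, 6] concern approximation of input-output maps.

The closest exact results we know are Scheiderer's. He proved that every closed convex semialgebraic set in the plane has a second-order cone representation [7], and that so does every compact convex semialgebraic set with Nash-smooth, strictly positively curved boundary [8]. Those representations use nonseparable constraints and arbitrary linear equations. Here the costs are separable and the only coupling is through Kirchhoff's laws.

Theorem 1 is an analogue of Kempe's theorem on drawing algebraic curves with linkages [9, 10], although the proof is different. We take from [8] the use of the Artin–Mazur description of Nash functions. We take from the theory of tensegrities and cable webs [11, 12] the duality between stresses and infinitesimal motions. Our device is to regard each node as a point in a space of functions, namely its own potential as a function of $x$. Conservation of flow then becomes an equilibrium problem which is linear in the branch coefficients. We obtain no useful bound on the number of branches.

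Section 2 contains the algebraic preparation. Section 3 proves a local synthesis theorem for any number of terminals, from which Theorems 1 and 2 are deduced in Section 4. Section 5 restates the results for convex programs.

## 2. Nash Functions

A *Nash germ* is a real analytic germ which is algebraic over the polynomials. We use the following standard facts [13, Chapters 2 and 8].

(i) Nash germs are preserved by sums, products, composition, differentiation, the implicit function theorem and Weierstrass division. Analytic quotients of Nash germs, and rational powers of positive ones, are Nash.

(ii) (Artin and Mazur [14].) Any finitely many Nash germs at $0\in R^d$ are among the components of a vector $z=(z_1,\dots,z_n)$ of Nash germs satisfying $P(x,z(x))=0$. Here $P:R^{d+n}\to R^n$ is polynomial and $\partial P/\partial z$ is invertible at $(0,z(0))$.

(iii) A semialgebraic function $g$ of one variable is Nash outside a finite set. If it is defined on $(0,\delta)$, there are integers $m\ge1$ and $j$ such that $t^jg(t^m)$ agrees with a Nash germ for small $t>0$. This gives the Puiseux expansion of $g$.

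(iv) Projections of semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.

Let $L$ be the space of linear functions of $x=(x_1,\dots,x_d)$. Let $\mathcal N_2$ be the space of Nash germs at $0$ which vanish there together with their first derivatives. Call a finite-dimensional subspace $U\subset\mathcal N_2$ *admissible* if every element of $U$ is a quadratic form in elements of $L\oplus U$.

**LEMMA 1.** *Every finite subset of $\mathcal N_2$ lies in an admissible space.*

**PROOF.** Take $z$ and $P$ as in (ii). Subtract from each $z_i$ its Taylor polynomial of degree one, and change $P$ accordingly. This does not affect the given germs. After multiplication by a constant matrix, the equations read

$$z_i=R_i(x,z),$$

where the polynomials $R_i$ have no constant term and no term linear in $z$. They have no term linear in $x$ either, since $z_i\in\mathcal N_2$.

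Let $U$ be spanned by the germs of the monomials in $(x,z)$ whose degrees lie between $2$ and $\max_i\deg R_i$. Then $U$ contains every $z_i$. Each spanning monomial is a product of two monomials of smaller positive degree, and these lie in $L\oplus U$. ∎

For admissible $U$ put

$$V=L\oplus U,\qquad F=\operatorname{span}\{y^2,\ y^3\mid y\in V\}. \tag{2.1}$$

By polarization, $F$ contains all products of two or three elements of $V$. In particular $U\subset F$.

**LEMMA 2.** *Let $k$ be a Nash germ vanishing to order at least three, and put $k_a=\partial k/\partial x_a$. There is an admissible $U$ containing $k_1,\dots,k_d$ with the following property. If a bilinear form $\beta$ on $V\times F$ satisfies*

$$\beta(y,y^2)=\beta(y,y^3)=0\quad(y\in V),\qquad \beta(\eta,\eta)\ge0\quad(\eta\in U), \tag{2.2}$$

*then*

$$\beta(\eta,\eta)=0\quad(\eta\in U),\qquad \sum_{a=1}^d\beta(x_a,k_a)=0. \tag{2.3}$$

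**PROOF.** Choose an admissible space containing $k$, with basis $z_1,\dots,z_m$, and write $k=\sum b_iz_i$. Using capitals for indeterminates, we have polynomials

$$Q_i=Z_i-(\text{a quadratic form in }X,Z_1,\dots,Z_m),\qquad i\le m,$$

with $Q_i(x,z)=0$. The matrix $(\partial Q_i/\partial Z_j)$ is the identity at the origin. Hence there are Nash germs $\lambda_i$, with $\lambda_i(0)=b_i$, such that

$$\sum_{i\le m}\lambda_i\,\frac{\partial Q_i}{\partial Z_j}(x,z)=b_j,\qquad j\le m. \tag{2.4}$$

Let $U$ be an admissible space containing the $z_i$, the $k_a$, and the differences between the $\lambda_i$ and their Taylor polynomials of degree one. Extend the $z_i$ to a basis $z_1,\dots,z_n$ of $U$. Choose $Q_{m+1},\dots,Q_n$ as before, with quadratic forms in all the variables.

There are affine functions $\Lambda_i(X,Z)$ with $\Lambda_i(x,z)=\lambda_i$. The polynomial

$$W=\sum_{i\le m}(b_iZ_i-\Lambda_iQ_i)$$

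has degree at most three and no terms of degree below two. From (2.4) and the chain rule,

$$W(x,z)=k,\qquad \frac{\partial W}{\partial Z_j}(x,z)=0\quad(j\le n),\qquad \frac{\partial W}{\partial X_a}(x,z)=k_a. \tag{2.5}$$

These partial derivatives belong to $\mathcal N_2$. Comparing their linear terms shows that the quadratic part of $W$ involves only $Z$.

Now let $P$ be any polynomial having only terms of degrees two, three and four, whose quadratic part $P_2$ involves only $Z$. Its partial derivatives, evaluated at $(x,z)$, lie in $F$. We may therefore define

$$\beta[P]=\sum_a\beta\Big(x_a,\frac{\partial P}{\partial X_a}(x,z)\Big)+\sum_j\beta\Big(z_j,\frac{\partial P}{\partial Z_j}(x,z)\Big).$$

If $\ell$ is a linear form and $y=\ell(x,z)$, then $\beta[\ell^3]=3\beta(y,y^2)=0$ and $\beta[\ell^4]=4\beta(y,y^3)=0$. Such powers span the cubic and quartic forms. Hence $\beta[P]=\beta[P_2]$.

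Apply this to $P=\sum_{i\le n}Q_i^2$. Its gradient vanishes at $(x,z)$, and $P_2=\sum Z_i^2$. Thus $\sum\beta(z_i,z_i)=0$. A positive semidefinite form with zero trace vanishes, which gives the first part of (2.3).

It follows that $\beta[P]=0$ for every $P$ considered. Taking $P=W$ and using (2.5), we get the second part. ∎

The next lemma will be needed at singular points and asymptotes. It is important that its bound depends only on $n$.

**LEMMA 3.** *Let $w_1,w_2$ be Nash germs in one variable $t$, of exact orders $n\ge1$ and $n+1$. Let $e_1,e_2,\kappa$ be Nash germs of order at least $n(2n+3)$, with $d\kappa=e_1\,dw_1+e_2\,dw_2$. Then there is a Nash germ $k$ in two variables, of order at least three, such that $\nabla k(w(t))=e(t)$.*

**PROOF.** The quotient $s=w_2/w_1$ is a local parameter, so $w_1=\omega(s)$ with $\omega$ Nash of order $n$. Weierstrass division by $\omega(S)-X$ shows that every Nash germ in $t$ has the form $\sum_{0\le j<n}a_j(w_1)s^j$, with the $a_j$ Nash. Consequently, for $l\ge n$, a germ of order at least $nl$ can be written

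$$w_1^l\sum_{j<n}a_j(w_1)s^j=\sum_{j<n}a_j(w_1)\,w_1^{l-j}w_2^j. \tag{2.6}$$

It is thus the restriction to the curve $w(t)$ of a Nash germ in two variables of order at least $l$.

Write also $s^n=\sum_{j<n}b_j(w_1)s^j$. Comparing orders gives $b_j(0)=0$. The germ

$$G(X,Y)=Y^n-\sum_{j<n}b_j(X)X^{n-j}Y^j$$

vanishes on the curve. There $\partial G/\partial Y=w_1^{n-1}\big(ns^{n-1}-\sum jb_j(w_1)s^{j-1}\big)$, which has exact order $n^2-1$.

By (2.6), choose $A(X,Y)$ of order at least $2n+3$ with $A(w)=\kappa$. The vector $e-\nabla A(w)$ has order at least $n(2n+2)$. Both it and $\nabla G(w)$ are orthogonal to $w'(t)$. Hence

$$e-\nabla A(w)=\chi\,\nabla G(w),$$

where $\chi$ is Nash of order at least $n(2n+2)-(n^2-1)>n(n+2)$. By (2.6) again, $\chi=B(w)$ with $B$ of order at least $n+2$. Take $k=A+BG$. ∎

## 3. The Local Theorem

In this section a network has terminals $0,1,\dots,d$. Its characteristic consists of the pairs $(x,x^*)\in R^d\times R^d$ arising from states, where $x_a=v(a)$ and $x_a^*$ is the net flow from terminal $a$ into the branches.

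**THEOREM 4.** *Let $h$ be a Nash germ at $\bar x\in R^d$ whose Hessian at $\bar x$ has negative off-diagonal entries and positive row sums. Then a network of cubic branches draws the graph of $\nabla h$ over a neighborhood of $\bar x$.*

By translating branch curves and adding constant sources, we may assume that $\bar x=0$, $h(0)=0$ and $\nabla h(0)=0$. With $x_0=0$, the hypothesis says that

$$h(x)=\tfrac12\sum_{0\le a<b\le d}C_{ab}(x_a-x_b)^2+k(x),\qquad C_{ab}=C_{ba}>0, \tag{3.1}$$

where $k$ has order at least three. Take $U$, $V$, $F$ from Lemma 2, and put $k_0=-(k_1+\dots+k_d)$.

Regard $x_0,\dots,x_d$ as points of $L$, and let $S$ be the interior of the simplex they span. The nodes will be chosen from

$$\Omega=\{x_0,\dots,x_d\}\cup(S+U)\subset V.$$

The points $x_a$ will be the terminals, and *the node $p$ will have potential $p(x)$*. Write $p=\xi_p+\eta_p$ with $\xi_p\in L$ and $\eta_p\in U$. Let $\theta_0(p),\dots,\theta_d(p)$ be the barycentric coordinates of $\xi_p$.

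We first determine what the quadratic and cubic terms of the branch laws can accomplish. Let $N\subset\Omega$ be finite. A function $\phi:N\to F$ is *resolvable* if there are real numbers $a_{pq}=-a_{qp}$ and $b_{pq}=b_{qp}$ with

$$\phi(p)=\sum_{q\in N}\big[a_{pq}(p-q)^2+b_{pq}(p-q)^3\big]\qquad(p\in N). \tag{3.2}$$

A *motion* on a subset of $\Omega$ is a map $\mu$ from that subset to the dual space $F^*$ such that

$$\langle\mu(p)-\mu(q),(p-q)^j\rangle=0\qquad\text{for all }p,q\text{ and }j=2,3. \tag{3.3}$$

The motions on $N$ form the annihilator of the resolvable functions. Thus $\phi$ is resolvable if and only if $\sum_p\langle\mu(p),\phi(p)\rangle=0$ for every motion $\mu$ on $N$.

**LEMMA 4.** *The space $M$ of motions on $\Omega$ is finite-dimensional, and its members are smooth on $S+U$. There is a finite $N_0\subset\Omega$ such that every motion on a finite set $N\supset N_0$ extends to $\Omega$.*

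**PROOF.** Since $S+U$ is open in $V$, it contains a finite set $B$ on which no nonzero polynomial of degree at most three vanishes identically.

For each $p\in V$, the elements $(p-b)^j$, with $b\in B$ and $j=2,3$, span $F$. Indeed, if $\omega\in F^*$ annihilates them, the polynomials $b\mapsto\langle\omega,(p-b)^j\rangle$ vanish on all of $V$, and then $\omega=0$ by (2.1).

Equations (3.3) with $q\in B$ therefore determine $\mu(p)$ from the restriction of $\mu$ to $B$. This shows that $M$ is finite-dimensional. Smoothness follows from Cramer's rule.

For finite $N\supset B$, let $M_N$ be the space of restrictions to $B$ of motions on $N$. These spaces decrease as $N$ grows. Choose $N_0$ for which the dimension is least, so that $M_N=M_{N_0}$ whenever $N\supset N_0$. A motion on such an $N$ then extends uniquely to each larger finite set. By uniqueness the extensions agree, and together they define a motion on $\Omega$. ∎

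We turn to the linear terms, whose coefficients must be positive. A *web* is a finitely supported family $c_{pq}=c_{qp}\ge0$, indexed by pairs of distinct points of $\Omega$, such that

$$\sum_qc_{pq}(\xi_p-\xi_q)=0\qquad\text{for every nonterminal }p. \tag{3.4}$$

Linear resistors with conductances $c_{pq}$ carry the flow $\sum_qc_{pq}(p-q)$ out of $p$. The component of this germ in $U$ is

$$\phi_c(p)=\sum_qc_{pq}(\eta_p-\eta_q).$$

Its component in $L$ vanishes at nonterminal nodes, and at the terminal $x_a$ it equals

$$\sum_{b\ne a}E_{ab}(x_a-x_b),\qquad E_{ab}=\sum_qc_{x_aq}\,\theta_b(q)\ge0. \tag{3.5}$$

Summation by parts, using (3.4), gives for $a\neq b$

$$E_{ab}=-\sum_{\{p,q\}}c_{pq}\big(\theta_a(p)-\theta_a(q)\big)\big(\theta_b(p)-\theta_b(q)\big).$$

Hence $E_{ab}=E_{ba}$. Put $\tau(c)=\sum_{a<b}E_{ab}$, and define linear functionals on $M$ by

$$w_c(\mu)=\sum_p\langle\mu(p),\phi_c(p)\rangle=\sum_{\{p,q\}}c_{pq}\langle\mu(p)-\mu(q),\eta_p-\eta_q\rangle, \tag{3.6}$$

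$$w(\mu)=\sum_{a=0}^d\langle\mu(x_a),k_a\rangle. \tag{3.7}$$

As $c$ ranges over all webs, the pairs $(w_c,\tau(c))$ form a convex cone $\mathcal C\subset M^*\times R$.

**LEMMA 5.** *For every $\varepsilon>0$, the pair $(w,\varepsilon)$ lies in the relative interior of $\mathcal C$.*

**PROOF.** Suppose not. By proper separation [15, Theorems 11.3 and 11.7], there are $\mu\in M$ and $s\in R$ such that

$$w(\mu)+s\varepsilon\le0\le w_c(\mu)+s\tau(c)\qquad\text{for every web }c, \tag{3.8}$$

with strict inequality somewhere. A single resistor between two terminals is a web with $w_c=0$ and $\tau(c)>0$. Hence $s\ge0$. We shall prove that $w_c(\mu)=0$ for all $c$ and that $w(\mu)=0$. Then $s=0$ and equality holds throughout (3.8), a contradiction.

A single resistor joining $p\in S+U$ to $p+\eta$, where $0\ne\eta\in U$, is a web with $\tau=0$. Therefore

$$\langle\mu(p+\eta)-\mu(p),\eta\rangle\ge0.$$

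This and (3.3) show that the form $\beta_p(y,f)=\langle D\mu(p)y,f\rangle$ satisfies (2.2). By Lemma 2 it satisfies (2.3), for every $p\in S+U$.

Let $\nu(p)\in U^*$ be the restriction of $\mu(p)$ to $U$. Integrating the first part of (2.3) along segments gives

$$\langle\nu(\xi+\eta)-\nu(\xi+\eta'),\eta-\eta'\rangle=0\qquad(\xi\in S;\ \eta,\eta'\in U).$$

Fix $\xi$ and set $A(\eta)=\nu(\xi+\eta)-\nu(\xi)$. Taking $\eta'=0$ gives $\langle A(\eta),\eta\rangle=0$. The general identity then becomes $\langle A(\eta),\eta'\rangle=-\langle A(\eta'),\eta\rangle$, so $A$ is linear. Thus

$$\nu(\xi+\eta)\text{ is affine in }\eta,\qquad\langle\nu(\xi+\eta),\eta\rangle=\langle\nu(\xi),\eta\rangle. \tag{3.9}$$

Now take any web, and vary the components $\eta_p$ of its nonterminal nodes freely in $U$, keeping the $\xi_p$ and the conductances fixed. If nodes come to coincide, merge them, add parallel conductances and discard loops. The result is always a web with the same $\tau$.

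By (3.9), the last sum in (3.6) is affine in each $\eta_p$ separately. By (3.8) it is bounded below. It is therefore independent of every $\eta_p$. It vanishes when all the $\eta_p$ are zero, so $w_c(\mu)=0$ for every web.

In particular, join $\xi+\eta$ to each terminal $x_a$ by the conductance $\theta_a(\xi)$. This is a web, and (3.9) yields

$$\Big\langle\nu(\xi)-\sum_a\theta_a(\xi)\nu(x_a),\ \eta\Big\rangle=0.$$

Since $\eta$ is arbitrary, $\nu(\xi)=\sum_a\theta_a(\xi)\nu(x_a)$ on $S$. The derivative of this function in the direction $x_a$ is $\nu(x_a)-\nu(x_0)$. As $k_a\in U$, the second part of (2.3) gives

$$w(\mu)=\sum_{a=1}^d\langle\nu(x_a)-\nu(x_0),k_a\rangle=\sum_{a=1}^d\beta_\xi(x_a,k_a)=0.\qquad∎$$

**PROOF OF THEOREM 4.** Fix $0<\varepsilon<\min C_{ab}$. Choose finitely many webs whose images span the linear hull of $\mathcal C$. By Lemma 5, $(w,\varepsilon)$ remains in $\mathcal C$ when a small positive multiple of the sum of these images is subtracted. Adjoining one more web, we obtain webs $c^1,\dots,c^r$ whose images span the linear hull and satisfy

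$$(w,\varepsilon)=\sum_it_i\,\big(w_{c^i},\tau(c^i)\big),\qquad t_i>0. \tag{3.10}$$

Let $N\subset\Omega$ be a finite set containing $N_0$, the terminals, and the nodes of these webs.

There is a web $c^0$ on $N$ which is positive on every pair. To construct it, give conductance 1 to each pair of terminals and each pair of nonterminals. For nonterminal $p$ the vectors $\xi_p-x_a$ span $L$, so (3.4) can be met by real numbers $c^0_{px_a}$. Adding a large multiple of $\theta_a(p)$ makes these numbers positive and preserves (3.4).

For small $\delta>0$, a small change in the $t_i$ compensates in (3.10) for the addition of $\delta c^0$. We thus obtain a web $c$ on $N$ with

$$c_{pq}>0\ \text{ for all distinct }p,q\in N,\qquad w_c=w,\qquad\tau(c)=\varepsilon.$$

Define $\phi(x_a)=k_a-\phi_c(x_a)$, and $\phi(p)=-\phi_c(p)$ for nonterminal $p\in N$. Every motion on $N$ extends to $\Omega$, so the equality $w_c=w$ says that $\phi$ is resolvable. Choose coefficients as in (3.2), and join each pair $p,q$ by one branch, directed from $p$ to $q$, with the law

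$$y^*=c_{pq}\,y+a_{pq}\,y^2+b_{pq}\,y^3.$$

Since $c_{pq}>0$, this law is increasing on a closed interval about $0$, and so defines a cubic branch. Finally, join terminals $a$ and $b$ by a linear resistor of conductance $C_{ab}-E_{ab}$, which is positive because $E_{ab}\le\varepsilon$.

For small $x$, give each node $p$ the potential $p(x)$. All tensions then lie in the chosen intervals. By (3.2), (3.4) and (3.5), the flow out of each nonterminal node is zero, and the flow out of terminal $a\ge1$ is

$$\sum_{b\ne a}C_{ab}(x_a-x_b)+k_a(x)=\frac{\partial h}{\partial x_a}(x).\qquad∎$$

## 4. Networks with Two Terminals

Arcs can be joined by the familiar device of diode limiters.

**LEMMA 6.** *Let the points $(x_j,x_j^*)$, $j=1,\dots,m$, in increasing order, divide a complete increasing curve $\Gamma$ into closed arcs $S_0,\dots,S_m$. Suppose each $S_j$ is drawn by a network. Then $\Gamma$ is the characteristic of a network formed from these and from branches of degree zero.*

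**PROOF.** Put $x_0=-\infty$ and $x_{m+1}=+\infty$. In parallel with the $j$th network, place the branch whose integral is zero between $x_j$ and $x_{j+1}$, finite ends included, and $+\infty$ elsewhere. The resulting block draws $S_j$. It also draws the downward vertical ray from the lower end of $S_j$ and the upward ray from its upper end, when these ends exist.

Connect the blocks in series with a branch of constant tension $-(x_1+\dots+x_m)$. Given $(x,x^*)\in S_i$, operate block $i$ at $(x,x^*)$, each block $j<i$ at $(x_{j+1},x^*)$, and each block $j>i$ at $(x_j,x^*)$. The total tension is $x$. The characteristic therefore contains $\Gamma$, and equals it by maximality. ∎

**PROOF OF THEOREM 1.** If the graph is drawn, the function (1.3) is semialgebraic by (iv), and it is an antiderivative of $\gamma$ on $(a,b)$. Hence $\int\gamma$ is algebraic.

Conversely, suppose $\int\gamma$ is algebraic. Theorem 4, with $d=1$, applies at every point of $[a,b]$. By compactness, the graph can be divided into finitely many closed arcs, each drawn by cubic branches. Complete the graph by two vertical rays and apply Lemma 6. ∎

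For singular points and unbounded arcs we use the three-terminal case of Theorem 4.

**THEOREM 5.** *Let $g$ be a finite semialgebraic convex function, defined either for all small $x>0$ or for all large $x$. Then a network of cubic and power-sum branches draws $(x,g'(x))$ for all sufficiently small $x>0$, respectively all sufficiently large $x$. In the first case, if $g'$ is bounded near $0$, cubic and power branches suffice.*

**PROOF.** Put $\sigma=1$ in the first case and $\sigma=-1$ in the second. By (iii), there is an $m$ such that, with $x=t^{\sigma m}$, the function $g$ is a Nash germ in $t$ divided by a power of $t$.

The terms of exponents $0$ and $1$ in $x$ may be deleted from the expansion, since a constant flow can be added in parallel. If nothing remains, we are done. Otherwise the leading term is $cx^r$, and convexity gives $cr(r-1)>0$.

We first construct a small auxiliary network which can absorb any remainder of sufficiently high order. Fix an integer $n>m(1+|r|)$, and put

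$$\alpha_1=\frac nm,\qquad\alpha_2=\frac{n+1}m,\qquad H=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Join terminal 1 to two new nodes, with potentials $y_1$ and $y_2$, by branches having the laws

$$u_j=\sigma(x-y_j)^{\sigma\alpha_j}. \tag{4.1}$$

Their integrals are $f_j(s)=\sigma s^{\sigma\alpha_j+1}/(\sigma\alpha_j+1)$. They are power-sum branches, and power branches if $\sigma=1$.

For the moment, connect the two new nodes and terminal 0 by a triangle of unit resistors. Conservation then reads $u=Hy$. With $y=t^n\hat y$, this becomes

$$H\hat y=\sigma\Big((1-t^{n-\sigma m}\hat y_1)^{\sigma\alpha_1},\ \ t\,(1-t^{n-\sigma m}\hat y_2)^{\sigma\alpha_2}\Big).$$

The implicit function theorem gives a Nash solution, for which $u_1$ and $u_2$ have exact orders $n$ and $n+1$. The function

$$A=f_1(x-y_1)+f_2(x-y_2)+\tfrac12\,y\cdot Hy$$

is Nash in $t$, of order at least $n-m$. Hence $A=o(x^r)$. Moreover $dA/dx=u_1+u_2$.

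Set $l=n(2n+4)$. We claim that, *for every Nash germ $\rho(t)$ of order at least $l$, the triangle can be replaced by a network of cubic branches so that the auxiliary network draws the graph of $d(A+\rho)/dx$ for small $t>0$.*

Put $\tilde u=(u_1+d\rho/dx,\ u_2)$, and define $\tilde y$ from $\tilde u$ by (4.1). Then $\tilde y_2=y_2$, while

$$\frac{\tilde u_1}{u_1}=1+O(t^{\,l-\sigma m-n}),\qquad x-\tilde y_1=(x-y_1)\Big(\frac{\tilde u_1}{u_1}\Big)^{\sigma/\alpha_1}.$$

Thus $\tilde y-y$ and $\tilde u-H\tilde y$ are Nash of order at least $l-n=n(2n+3)$. The germ

$$\kappa=A+\rho-f_1(x-\tilde y_1)-f_2(x-\tilde y_2)-\tfrac12\,\tilde y\cdot H\tilde y$$

is Nash and vanishes at $t=0$. Its differential is

$$d\kappa=(\tilde u_1+\tilde u_2)\,dx-\sum_j\tilde u_j\,(dx-d\tilde y_j)-H\tilde y\cdot d\tilde y=(\tilde u-H\tilde y)\cdot d\tilde y.$$

In particular $\kappa$ also has order at least $n(2n+3)$.

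Lemma 3 now applies to $w=H\tilde y$ and $e=H^{-1}(\tilde u-H\tilde y)$. With the resulting germ $k$, the function

$$h(Y)=\tfrac12\,Y\cdot HY+k(HY)$$

has Hessian $H$ at the origin and satisfies $\nabla h(\tilde y)=\tilde u$. Replacing the triangle by the network which Theorem 4 provides for $h$ proves the claim.

Let $G=g-A$. Its leading term is still $cx^r$. Let $P$ be the sum of its terms of order less than $l$ in $t$. Then $P$ is a power sum with the same leading term, so it is convex in $x$ for small $t$. Place the branch with integral $P$ in parallel with the auxiliary network for $\rho=G-P$. Since $P+A+\rho=g$, this proves the first assertion.

Finally, suppose $\sigma=1$ and $g'$ is bounded, so that $r>1$ and $c>0$. It suffices to draw with power branches the derivative of some function $P$, Nash in $t$, such that $G-P=O(t^l)$. Begin with $P=cx^r$. Suppose that at some stage the leading term of $G-P$ is $bx^s$, where $s>r$ and $ms$ is an integer.

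If $b>0$, add in parallel the branch with integral $bx^s$.

If $b<0$, add in series the power branch whose tension is $\lambda(x^*)^\vartheta$, where $\lambda>0$ and $\vartheta=(s-r+1)/(r-1)$. The tension $z$ across the old network then satisfies

$$x=z+\lambda P'(z)^\vartheta=z+\lambda(cr)^\vartheta z^{s-r+1}+\cdots.$$

It follows that $z^{1/m}$ is a Nash function of $t$ with derivative 1 at the origin. The new integral,

$$P(z)+\frac{\lambda\vartheta}{1+\vartheta}\,P'(z)^{1+\vartheta},$$

is again Nash in $t$. Its derivative with respect to $x$ is

$$P'(z)=P'(x)-\lambda(r-1)(cr)^{1+\vartheta}x^{s-1}+\cdots.$$

Choose $\lambda$ so that the displayed correction equals $bsx^{s-1}$.

In either case the order of $G-P$ in $t$ increases. After finitely many steps it is at least $l$. ∎

**PROOF OF THEOREM 2.** Necessity follows from (1.3) and (iv).

Conversely, let $\Gamma$ have a semialgebraic integral $g$. After finitely many points are removed, the interior of the domain consists of open intervals on each of which $g$ is either affine or Nash with $g''>0$. On an interval of the second kind, Theorem 5 treats a neighborhood of each end, after a translation and, if necessary, an interchange of the terminals. A finite limit point of such an arc is drawn as well, since nonempty characteristics are complete increasing curves and hence closed. Theorem 1 treats the compact part between the two neighborhoods.

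The rest of $\Gamma$ consists of finitely many horizontal and vertical pieces, which are drawn by branches of degree zero. Lemma 6 assembles all the arcs.

If the domain of $\Gamma$ is compact, the slopes of $g$ on it are bounded. The last assertion of Theorem 5 then applies at every end. ∎

**PROOF OF THEOREM 3.** In either part, the characteristic is semialgebraic and coincides with the given graph over the open interval in question. By (iv), choose a state depending semialgebraically on $x$. It is Nash outside a finite set. Writing $x^*=\gamma(x)$ and differentiating (1.2) with respect to the two states separately, we obtain

$$\sum_ey_e'\,y_e^{*(j)}=\gamma^{(j)},\qquad\sum_ey_e^{(i)}\,y_e^{*(j)}=0\quad(i\ge2). \tag{4.2}$$

(a) Away from finitely many points, each $y_e$ is either locally constant or interior to the interval of its branch. Branches of the first kind contribute nothing to (4.2). For one of the second kind, let $s_e\ge0$ be the slope of its law at $y_e$, and let $a_e$ be the coefficient of $y^2$ in that law. Then

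$$y_e^{*\prime}=s_ey_e',\qquad y_e^{*\prime\prime}=s_ey_e''+2a_e(y_e')^2,\qquad y_e^{*\prime\prime\prime}=s_ey_e'''+6a_ey_e'y_e''.$$

The cases $(i,j)=(3,1)$ and $(2,2)$ of (4.2) give

$$\sum s_ey_e'y_e'''=0,\qquad 2\sum a_e(y_e')^2y_e''=-\sum s_e(y_e'')^2.$$

Therefore

$$\gamma'''=\sum y_e'\,y_e^{*\prime\prime\prime}=-3\sum s_e(y_e'')^2\le0.$$

The inequality extends to the excluded points by continuity.

(b) Omit the branches for which $y_e'$ or $y_e^{*\prime}$ vanishes identically near $0$. For the others, the Puiseux expansions give

$$y_e'\sim A_ex^{a_e},\qquad y_e^{*\prime}\sim B_ex^{b_e},$$

with $A_eB_e>0$ by monotonicity. By (4.2), the ratios $y_e'y_e^{*\prime}/\gamma'$ have limits $\pi_e\ge0$ whose sum is 1. Also

$$0=\sum_e(xy_e''+x^2y_e''')\,y_e^{*\prime}=\sum_e\big(a_e^2+o(1)\big)\,y_e'y_e^{*\prime}.$$

Hence $\sum\pi_ea_e^2=0$. A branch with $\pi_e>0$ must therefore have $a_e=0$ and $b_e=\alpha-1$. Integration gives finite limits $\bar y,\bar y^*$ with

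$$y_e-\bar y\sim A_ex,\qquad y_e^*-\bar y^*\sim B_ex^\alpha/\alpha,$$

as required. ∎

## 5. Consequences for Convex Programming

Let $K$ be a subspace of $R^N$, and let $f_2,\dots,f_N$ be closed proper convex functions on $R$. Apart from its sign, the function studied in [1, Theorem 5] is

$$g(x_1)=\inf\{f_2(x_2)+\dots+f_N(x_N)\mid(x_1,\dots,x_N)\in K\}. \tag{5.1}$$

Linear programs give piecewise linear functions $g$, and quadratic programs give piecewise quadratic ones. The preceding theorems show how much larger the class becomes at degree four, even when $K$ comes from a graph.

**THEOREM 6.** *Every closed proper semialgebraic convex function $g$ on $R$ has a representation (5.1) in which $K$ is the row space of a node-branch incidence matrix, and each $f_i$ is either a convex polynomial of degree at most four on a closed interval or the integral of a power-sum branch.*

*If the effective domain of $g$ is compact and $g$ is Lipschitz on it, the power sums can be single terms $cy^r$ with $c>0$ and rational $r>1$. If moreover $g$ agrees there with a function which is Nash, with positive second derivative, on a neighborhood, the polynomials alone suffice.*

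*On the other hand, convex polynomials of degree at most three on closed intervals cannot give $g(x)=x^2+x^4$ on an open interval, whatever the subspace $K$.*

**PROOF.** Apply Theorem 2, or the construction in the proof of Theorem 1, to the generalized derivative of $g$. Add a branch from terminal 1 to terminal 0 to carry the coordinate $x_1$, and let $K$ be the tension space of the enlarged graph. Formula (1.3) becomes (5.1), up to a constant which can be absorbed in a polynomial cost. This proves the positive assertions.

For the last assertion, suppose such a representation exists. The domain and range of a polynomial branch are closed, so they coincide with the effective domains of its integral and of the conjugate function. Since $g$ is finite somewhere, [1, Theorem 5] shows that the dual infimum is finite somewhere too. Both feasibility conditions of that theorem therefore hold.

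Consequently the generalized derivative of $g$ consists of the pairs $(x_1,-x_1^*)$ obtained from $x\in K$ and $x^*\in K^\perp$ with $x_i^*\in f_i'(x_i)$ for $i\ge2$. These solutions form a semialgebraic family and satisfy (1.2). The proof of Theorem 3(a) used no other property of the graph. It gives $g''''\le0$ on the interval, whereas $g''''=24$. ∎
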